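# A Horizon-Free Representer Theorem for Learning Koopman Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning a Koopman operator when the loss depends on $N$ real predictions made at arbitrary time lags, so that it involves powers or power series of the unknown operator. The regularization and the constraints may be any monotone function of the singular values. For complex-valued observables, we show that the problem has an exact finite-dimensional reformulation and that operators of rank $N+d^2-1$ suffice, where $d$ is the dimension spanned by the observables and the evaluation functionals. This bound is independent of the prediction horizon, which may be infinite, and it is optimal for all $N$ and $d$. The result covers the Frobenius norm, the nuclear norm, rank and stability constraints, and the learning of generators from irregular samples. For real-valued observables, we obtain an optimal horizon-free bound for the operator norm, and a reformulation within a factor of two for additive spectral penalties. Examples show the role of the assumptions.

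## I. Introduction

The Koopman operator describes a nonlinear system by its linear action on observables [1], and its estimation from data is a standard tool in prediction and control [2]. Extended dynamic mode decomposition [3] restricts the operator to a dictionary before fitting it. Khosravi [4] instead posed the learning problem over all bounded operators on a Hilbert space. His generalized representer theorem [4, Theorem 8] reduces this problem exactly to a finite-dimensional one, provided that the regularization and the constraints do not increase under projection onto the data subspaces. For spectral penalties, such a reduction was obtained earlier by Abernethy, Bach, Evgeniou and Vert [5]; see also [6]. Related reductions underlie reduced rank Koopman regression [7], [8].

In these results, the loss depends on finitely many *linear* functionals of the operator. For dynamical systems, this means one-step predictions. A learned operator is, however, used by iterating it, and measurements may be available only after long or unequal delays. The corresponding predictions are polynomials in the operator, or exponentials when a generator is learned. Projection onto the data subspaces changes them. Existing methods avoid this difficulty by fitting separate matrices for different lags [9], by learning trajectory-valued predictors [10], or by using derivative information for the generator [11].

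Two classical tools give partial answers for a single unknown operator. Krylov projection [12] preserves predictions up to a horizon $T$ and increases no singular value, but its dimension grows linearly with $T$. Unitary dilation [13], combined with Carathéodory's theorem, preserves finitely many predictions in a dimension independent of $T$; see [14]–[16] for finite-dimensional dilation theorems. This construction controls only the operator norm. All nonzero singular values of the resulting operator equal that norm, so a Frobenius or nuclear penalty can grow by a factor as large as the rank.

In this paper, we show that both properties can be had at once. On a complex Hilbert space, any operator can be replaced by one of rank at most $N+d^2-1$ that makes the same $N$ predictions and has no larger singular value at any index. To our knowledge, no horizon-independent bound was previously known even for the Frobenius norm. First, we formulate the problem and record the Krylov reduction. Then, we prove the replacement result by a second-order argument based on the matrices that commute with a minimizer. From it we derive the representer theorem (Theorem 6) and discuss several cases of interest. Finally, we show that the rank bounds are optimal.

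## II. Notation and Preliminaries

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $[n]:=\{1,\dots,n\}$. Inner products are linear in the second argument, and $(v\otimes u)w:=v\langle u,w\rangle$. We write $\mathcal L(\mathcal H)$ for the bounded operators on a Hilbert space $\mathcal H$, and $\Pi_{\mathcal U}$ for the orthogonal projection onto a closed subspace $\mathcal U$. The function $\delta_{\mathcal C}$ is zero on $\mathcal C$ and $+\infty$ elsewhere.

The singular values of a bounded operator are
$$s_j(K):=\inf\{\|K-S\| : \operatorname{rank}S<j\},\qquad j\ge1 .$$
For compact operators this is the usual notion. Each $s_j$ is norm continuous, $s_1(K)=\|K\|$, and $s_j(AKB)\le\|A\|s_j(K)\|B\|$. Also, $\operatorname{rank}K\le r$ if and only if $s_{r+1}(K)=0$.

For a polynomial $P$ in $\varepsilon\in\mathbb C$ and $\bar\varepsilon$, the coefficients of $\varepsilon$ and $\varepsilon\bar\varepsilon$ are denoted by $[\varepsilon]P$ and $[\varepsilon\bar\varepsilon]P$.

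## III. Learning Koopman Operator from Multi-Step Data

Let $f:\mathcal X\to\mathcal X$ define a discrete-time system, and let $\mathcal H$ be an infinite-dimensional Hilbert space of $\mathbb F$-valued functions on $\mathcal X$. The Koopman operator is $g\mapsto g\circ f$. Thus, a candidate $K\in\mathcal L(\mathcal H)$ predicts $g(f^t(x))$ by $(K^tg)(x)$.

Given states $x_1,\dots,x_{n_{\rm s}}$ and observables $g_1,\dots,g_{n_{\rm g}}\in\mathcal H$, we consider $N\geq 1$ real *predictions*
$$p_i(K):=\operatorname{Re}\sum_{t\ge0}\sum_{k,l}c^{(i)}_{tkl}\,(K^tg_l)(x_k),\qquad i\in[N],\tag{1}$$
where $c^{(i)}_{tkl}\in\mathbb F$. A complex measurement counts as two predictions. The *horizon* is the least $T\in\{1,2,\dots,\infty\}$ such that all coefficients with $t>T$ vanish. We call $K$ *admissible* if $\sum_{i,t,k,l}|c^{(i)}_{tkl}|\,\|K\|^t<\infty$, which always holds when $T<\infty$.

With $p:=(p_1,\dots,p_N)$, the learning problem is
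$$\min_{K\in\mathcal L(\mathcal H)}\ \ell(p(K))+\lambda\mathcal R(K)\qquad\text{s.t.}\quad K\in\mathcal C .\tag{2}$$
Here $\lambda>0$, the functions $\ell$ and $\mathcal R$ take values in $[0,+\infty]$, and $\mathcal C$ is a set of admissible operators. A *solution* is a minimizer with finite objective value. We put $\overline{\mathcal R}:=\lambda\mathcal R+\delta_{\mathcal C}$. The problem over $\mathcal L(\mathcal H)$ studied in [4] is the case $\mathbb F=\mathbb R$, $T=1$.

**Assumption 1.** Evaluation at each $x_k$ is bounded on $\mathcal H$.

By the Riesz theorem, $g(x_k)=\langle v_k,g\rangle$ for some $v_k\in\mathcal H$. Let
$$\mathcal V:=\operatorname{span}\{v_k\},\qquad \mathcal G:=\operatorname{span}\{g_l\},\qquad \mathcal D:=\mathcal V+\mathcal G .$$
We set $m:=\min\{\dim\mathcal V,\dim\mathcal G\}$ and $d:=\dim\mathcal D$, and we suppose $d\ge1$.

**Assumption 2.** If $S$ has finite rank and $s_j(S)\le s_j(K)$ for all $j$, then $\overline{\mathcal R}(S)\le\overline{\mathcal R}(K)$.

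This assumption holds for the operator, Frobenius and nuclear norms, for the rank and stability constraints of [4], for the spectral penalties of [5], and for sums of these.

For $q\ge0$, fix *any* $q$-dimensional subspace $\mathcal A\perp\mathcal D$ and an orthonormal basis $z_1,\dots,z_{d+q}$ of $\mathcal D\oplus\mathcal A$. We look for solutions of the form
$$K_A=\sum_{i,j=1}^{d+q}A_{ij}\,z_i\otimes z_j,\qquad A\in\mathbb F^{(d+q)\times(d+q)} .\tag{3}$$
If $\mathbf v_k$ and $\mathbf g_l$ are the coordinate vectors of $v_k$ and $g_l$, then $(K_A^tg_l)(x_k)=\mathbf v_k^*A^t\mathbf g_l$ and $s_j(K_A)=s_j(A)$. Restricting (2) to these operators gives the finite-dimensional program
$$\min_A\ \ell\Big(\Big[\operatorname{Re}\sum_{t,k,l}c^{(i)}_{tkl}\,\mathbf v_k^*A^t\mathbf g_l\Big]_{i\in[N]}\Big)+\overline{\mathcal R}(K_A).\tag{4}$$
Suitable coordinate vectors are obtained by factorizing the joint Gram matrix of the $v_k$ and $g_l$ and appending $q$ zeros.

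The following lemma moves a model on another space into the form (3).

**Lemma 1.** Let $S$ be a bounded operator on a Hilbert space $\mathcal H'$ over $\mathbb F$, and let $\iota:\mathcal D\to\mathcal H'$ be a linear isometry. Suppose that $\iota\mathcal D$ lies in an $S$-invariant subspace $\mathcal M$ with $\dim\mathcal M\le d+q$. Then there is $\hat K$ of the form (3) such that $s_j(\hat K)\le s_j(S)$ for all $j$, and
$$\langle v,\hat K^tg\rangle=\langle\iota v,S^t\iota g\rangle,\qquad v,g\in\mathcal D,\ t\ge0 .$$

*Proof.* Extend $\iota^{-1}$ to an isometry $E:\mathcal M\to\mathcal H$ by mapping $\mathcal M\ominus\iota\mathcal D$ isometrically into $\mathcal A$. Put $\hat K:=E(S|_{\mathcal M})E^*$. The singular values do not increase, since $E$ is an isometry. The identity follows from $E^*E=I$ and $E^*g=\iota g$ for $g\in\mathcal D$. ∎

For a finite horizon, the standard Krylov argument [12] gives a first reduction.

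**Theorem 2.** Let Assumption 1 hold, $T<\infty$ and $q=(T-1)m$. For each $K\in\mathcal L(\mathcal H)$, there is $\hat K$ of the form (3) such that $p(\hat K)=p(K)$, $\operatorname{rank}\hat K\le Tm$, and $s_j(\hat K)\le s_j(K)$ for all $j$.

*Proof.* Suppose $m=\dim\mathcal G$. Let $\mathcal U:=\sum_{t=1}^{T-1}K^t\mathcal G$ and $S:=\Pi_{\mathcal V+\mathcal U}K\Pi_{\mathcal G+\mathcal U}$. For $g\in\mathcal G$, induction gives $S^tg=K^tg$ for $t<T$, and then $S^Tg=\Pi_{\mathcal V+\mathcal U}K^Tg$. Hence $\langle v,S^tg\rangle=\langle v,K^tg\rangle$ for $v\in\mathcal V$ and $t\le T$. Moreover, $s_j(S)\le s_j(K)$ and $\operatorname{rank}S\le Tm$. Now apply Lemma 1 with $\mathcal M=\mathcal D+\mathcal U$.

If $m=\dim\mathcal V$, apply the same construction to $K^*$, with $\mathcal V$ and $\mathcal G$ exchanged, and take the adjoint. ∎

**Remark 1.** For $T=1$, the construction gives $\hat K=\Pi_{\mathcal V}K\Pi_{\mathcal G}$. One then needs only
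$$\overline{\mathcal R}(\Pi_{\mathcal V}K\Pi_{\mathcal G})\le\overline{\mathcal R}(K),\tag{5}$$
and the representation of [4, Theorem 8] over $\mathcal L(\mathcal H)$ is recovered. Example 1 shows that (5) is insufficient already for $T=2$.

## IV. Matching Moments without Increasing Singular Values

In this section, we work with complex matrices. A *moment function* is a function on $\mathbb C^{n\times n}\times\mathbb C^{n\times d}$ of the form
$$\mu(K,J)=\operatorname{Re}\sum_{t\ge0}\operatorname{tr}(C_tJ^*K^tJ),$$
with finitely many nonzero $C_t\in\mathbb C^{d\times d}$. Throughout the section, $\mu=(\mu_1,\dots,\mu_M)$ is a list of moment functions whose real linear span contains $\operatorname{tr}(J^*J)$.

The next lemma is the main step of the paper. Two of its ingredients have classical counterparts. Identity (10) is a balancing condition of the kind known for minimum norm realizations [17]. Estimating the index of a Hessian through its Hermitian part is the device of Andreotti and Frankel [18]. The specific ingredient here is to vary $J$ conjugate-linearly along the commutant of $K$, which removes all the coefficients $C_t$ from that Hermitian part.

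**Lemma 3.** Let $\rho$ be a real symmetric polynomial in $n$ variables, let $y\in\mathbb R^M$, and define
$$R(K):=\rho\big(s_1(K)^2,\dots,s_n(K)^2\big),\qquad \Psi(K,J):=R(K)+\tfrac12\|\mu(K,J)-y\|^2 .$$
Let $(K,J)$ be a local minimizer of $\Psi$ with $J\ne0$. Suppose that all first partial derivatives of $\rho$ are positive at $(s_1(K)^2,\dots,s_n(K)^2)$. Then $\operatorname{rank}K\le M-1$.

*Proof.* Let $\kappa:=\operatorname{rank}K$. We may assume $\kappa\ge1$. Take a singular value decomposition $K=U\Sigma V^*$ with $\Sigma=\operatorname{diag}(s_1,\dots,s_n)$. Put $\xi_i:=s_i^2$, $\rho_i:=\partial_i\rho(\xi)>0$ and $\Lambda:=V\operatorname{diag}(\rho_i)V^*$.

*Step 1: expansion of $R$.* Every symmetric polynomial is a polynomial in the power sums. Hence $R=\theta(\pi_1,\dots,\pi_n)$ for a real polynomial $\theta$, where $\pi_k(K):=\operatorname{tr}\big((K^*K)^k\big)$. If $\theta_k$ denotes the $k$th partial derivative of $\theta$ at the point under consideration, then $\rho_i=\sum_kk\theta_k\xi_i^{k-1}$.

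For $X=UYV^*$, expanding the product and using cyclicity of the trace gives
$$[\varepsilon]\,\pi_k(K+\varepsilon X)=k\sum_is_i^{2k-1}Y_{ii},\qquad
[\varepsilon\bar\varepsilon]\,\pi_k(K+\varepsilon X)=k\sum_{i,j}|Y_{ij}|^2\sum_{\alpha+\beta=k-1}\xi_i^\alpha\xi_j^\beta .$$
By the chain rule,
$$[\varepsilon]R(K+\varepsilon X)=\sum_i\rho_is_iY_{ii}=\operatorname{tr}(X\Lambda K^*),\tag{6}$$
$$[\varepsilon\bar\varepsilon]R(K+\varepsilon X)=\sum_{i,j}L_{ij}|Y_{ij}|^2+\Theta(Y_{11},\dots,Y_{\kappa\kappa}).\tag{7}$$
Here $\Theta$ is a Hermitian form arising from the second derivatives of $\theta$, and $L_{ij}:=\sum_kk\theta_k\sum_{\alpha+\beta=k-1}\xi_i^\alpha\xi_j^\beta$. These real numbers satisfy
$$(\xi_i-\xi_j)L_{ij}=\xi_i\rho_i-\xi_j\rho_j,\qquad\text{and}\qquad L_{ij}=\rho_i\ \text{ if }\xi_j=0 .\tag{8}$$

*Step 2: first-order conditions.* Let $c:=y-\mu(K,J)$, and write the moment function $F:=\sum_ac_a\mu_a$ as
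$$F(K',J')=2\operatorname{Re}\sum_t\operatorname{tr}(C_tJ'^*K'^tJ').$$
Up to an additive constant,
$$\Psi=R-F+\tfrac12\|\mu-\mu(K,J)\|^2 .\tag{9}$$
Therefore $R-F$ is stationary at $(K,J)$. Define
$$\Gamma:=\sum_{t\ge1}\sum_{\alpha+\beta=t-1}K^\alpha JC_tJ^*K^\beta,\qquad
B_+:=\sum_tK^tJC_tJ^*,\qquad B_-:=\sum_tJC_tJ^*K^t .$$
The derivative of $F$ in the direction $(X,0)$ is $2\operatorname{Re}\operatorname{tr}(X\Gamma)$. Comparison with (6) gives $\Gamma=\Lambda K^*$.

For any $E\in\mathbb C^{n\times n}$, the derivative of $F$ in the direction $(0,EJ)$ is $2\operatorname{Re}\operatorname{tr}\big(E(B_-+B_+^*)\big)$. It vanishes, so $B_-=-B_+^*$. By telescoping, $K\Gamma-\Gamma K=B_+-B_-$. Consequently,
$$B_++B_+^*=K\Lambda K^*-\Lambda K^*K .\tag{10}$$

*Step 3: a Hermitian form.* Let $\mathcal S$ be the complex vector space of matrices $Z$ for which $H:=VZ^*V^*$ commutes with $K$. Let $\mathcal P:=\mathbb C^{n\times n}\times\mathcal S$. For $w=(Y,Z)\in\mathcal P$ and $X=UYV^*$, define
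$$K_\varepsilon:=K+\varepsilon X,\qquad J_\varepsilon:=J+\bar\varepsilon HJ,\qquad Q(w):=[\varepsilon\bar\varepsilon]\,(F-R)(K_\varepsilon,J_\varepsilon).$$
In the product $J_\varepsilon^*K_\varepsilon^tJ_\varepsilon$, only the last factor contains $\bar\varepsilon$. Thus
$$[\varepsilon\bar\varepsilon]\,J_\varepsilon^*K_\varepsilon^tJ_\varepsilon=J^*H^*K^tHJ+\sum_{\alpha+\beta=t-1}J^*K^\beta XK^\alpha HJ .$$
Using $HK=KH$, then (10) and $\Gamma=\Lambda K^*$, we obtain
$$\begin{aligned}[\varepsilon\bar\varepsilon]F(K_\varepsilon,J_\varepsilon)&=\operatorname{tr}\big(H^*H(B_++B_+^*)\big)+2\operatorname{Re}\operatorname{tr}(XH\Gamma)\\
&=\operatorname{tr}(K^*KH\Lambda H^*)-\operatorname{tr}(H^*H\Lambda K^*K)+2\operatorname{Re}\operatorname{tr}(XH\Lambda K^*).\end{aligned}$$
Writing this in terms of $Y,Z$ and subtracting (7) yields
$$Q(Y,Z)=\sum_{i,j}\Big(\rho_i(\xi_j-\xi_i)|Z_{ij}|^2+2\rho_is_i\operatorname{Re}(Y_{ij}\overline{Z_{ij}})-L_{ij}|Y_{ij}|^2\Big)-\Theta(Y_{11},\dots,Y_{\kappa\kappa}).\tag{11}$$

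*Step 4: $Q$ is positive definite on a subspace of $\mathcal P$ of dimension $\kappa$.* Keep in (11) only $\Theta$ and the terms with $j\le\kappa$. This defines a Hermitian form $Q_1$ on the whole of $\mathbb C^{n\times\kappa}\times\mathbb C^{n\times\kappa}$. It is a direct sum of blocks of two kinds.

- Each pair $(i,j)$ with $j\le\kappa$ and $\xi_i\ne\xi_j$ gives a $2\times2$ block in $(Y_{ij},Z_{ij})$. By (8), its determinant is
$$\rho_i(\xi_i-\xi_j)L_{ij}-\rho_i^2\xi_i=-\rho_i\rho_j\xi_j<0 .$$
Hence it has one positive eigenvalue.
- The pairs with $j\le\kappa$ and $\xi_i=\xi_j$ together give one block, which includes $\Theta$. It has no term quadratic in $Z$, and $\rho_is_i>0$ for each of these pairs. For large $\gamma>0$, it is therefore positive definite on the subspace $Z_{ij}=\gamma Y_{ij}$, which has one dimension per pair.

Thus $Q_1$ is positive definite on a subspace $\mathcal P_1$ of dimension $n\kappa$.

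Let $\mathcal S_1\subseteq\mathbb C^{n\times\kappa}$ be the image of $\mathcal S$ under restriction to the first $\kappa$ columns. Since $Z\Sigma=V^*(KH)^*U$, its dimension equals that of $\{KH:HK=KH\}$. This dimension is at least $\kappa$. Indeed, in a Jordan basis for $K$, we can take $H$ block diagonal, with an arbitrary polynomial of each Jordan block on the diagonal. A block of size $k$ contributes $k$ dimensions if it is invertible and $k-1$ otherwise. In both cases, this is its rank.

It follows that $\mathcal P_1\cap(\mathbb C^{n\times\kappa}\times\mathcal S_1)$ has dimension at least
$$n\kappa+(n\kappa+\kappa)-2n\kappa=\kappa .$$
We lift this intersection linearly to $\mathcal P$. To do so, complete $Z$ by a fixed linear right inverse of $\mathcal S\to\mathcal S_1$, and put $Y_{ij}:=s_iZ_{ij}$ for $j>\kappa$. By (8), each term of (11) with $j>\kappa$ becomes $(-\rho_i\xi_i+2\rho_i\xi_i-\rho_i\xi_i)|Z_{ij}|^2=0$. Hence $Q$ agrees with $Q_1$ on the lifted space, which proves the claim.

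*Step 5: $Q\le0$ on a subspace of $\mathcal P$ of codimension at most $M-1$.* The increment $(K_\varepsilon-K,J_\varepsilon-J)$ is a real-linear function of $\varepsilon w$. Therefore
$$\mu_a(K_\varepsilon,J_\varepsilon)=\mu_a(K,J)+2\operatorname{Re}\big(\varepsilon\,\eta_a(w)\big)+O(|\varepsilon|^2),$$
where each $\eta_a:\mathcal P\to\mathbb C$ is complex-linear. By (9), the mean of $\Psi(K_\varepsilon,J_\varepsilon)$ over the circle $|\varepsilon|=\delta$ is
$$\Psi(K,J)+\delta^2\Big(\sum_a|\eta_a(w)|^2-Q(w)\Big)+O(\delta^4).$$
By local minimality, $Q\le0$ on $\mathcal N:=\bigcap_a\ker\eta_a$, which has codimension at most $M$.

To gain one more dimension, consider $w_0:=(0,I)\in\mathcal P$. Along $w_0$ we have $[\varepsilon]\operatorname{tr}(J_\varepsilon^*J_\varepsilon)=\operatorname{tr}(J^*J)\ne0$. Since $\operatorname{tr}(J^*J)$ is a combination of the $\mu_a$, it follows that $w_0\notin\mathcal N$. For $w=(Y,Z)\in\mathcal N$, stationarity of $R-F$ and (6) give $\sum_i\rho_is_iY_{ii}=\sum_ac_a\eta_a(w)=0$. Hence, by (11), for every $\zeta\in\mathbb C$,
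$$Q(w+\zeta w_0)=Q(w)+2\operatorname{Re}\Big(\bar\zeta\sum_i\rho_is_iY_{ii}\Big)=Q(w)\le0 .$$
So $Q\le0$ on $\mathcal N\oplus\mathbb Cw_0$, which has codimension at most $M-1$.

The subspaces of Steps 4 and 5 intersect only in zero. Therefore $\kappa\le M-1$. ∎

Since $\rho$ in Lemma 3 need not be convex or separable, we can use it to control all singular values simultaneously.

**Theorem 4.** For each $(K_0,J_0)\in\mathbb C^{n\times n}\times\mathbb C^{n\times d}$, there is a pair $(K_1,J_1)$ of the same sizes such that
$$\mu(K_1,J_1)=\mu(K_0,J_0),\qquad \operatorname{rank}K_1\le M-1,\qquad s_j(K_1)\le s_j(K_0)\quad\text{for all }j .$$

*Proof.* If $J_0=0$, take $K_1=0$ and $J_1=0$. Otherwise, let $y:=\mu(K_0,J_0)$ and $b:=\|K_0\|^2+1$. On $[0,b]^n$, define
$$h(\xi):=\sum_{j=1}^n\max\{\xi_j^\downarrow-s_j(K_0)^2,\,0\},$$
where $\xi^\downarrow$ is the decreasing rearrangement of $\xi$. This function is continuous, symmetric and nondecreasing in each variable. Its tensor-product Bernstein polynomials, with equal degree in all variables, have the same properties on the cube and converge uniformly to $h$. Add to one of them a small positive multiple of $\sum_i\xi_i$. In this way, for each $\delta>0$, we obtain a symmetric polynomial $\rho$ with $|\rho-h|\le\delta$ and $\partial_i\rho>0$ on $[0,b]^n$.

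Minimize the corresponding $\Psi$ over $\|K\|^2\le b$ and $J\in\mathbb C^{n\times d}$. Since $\operatorname{tr}(J^*J)$ is a linear function of $\mu(K,J)$, the sublevel sets are compact, and a minimizer $(K_\delta,J_\delta)$ exists. From $\Psi(K_0,J_0)\le\delta$ we get
$$h\big(s_1(K_\delta)^2,\dots,s_n(K_\delta)^2\big)+\tfrac12\|\mu(K_\delta,J_\delta)-y\|^2\le2\delta .\tag{12}$$
In particular, $\|K_\delta\|^2\le\|K_0\|^2+2\delta$, and $\operatorname{tr}(J_\delta^*J_\delta)\to\operatorname{tr}(J_0^*J_0)>0$ as $\delta\to0$.

For small $\delta$, the norm constraint is thus inactive and $J_\delta\ne0$. Lemma 3 gives $\operatorname{rank}K_\delta\le M-1$. The pairs $(K_\delta,J_\delta)$ remain bounded, so they have a limit point $(K_1,J_1)$ as $\delta\to0$. The rank bound passes to the limit, and (12) gives the other two claims. ∎

## V. Horizon-Free Representer Theorem and Cases of Interest

We return to problem (2) and define
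$$r_{\mathbb C}:=N+d^2-1,\qquad r_{\mathbb R}:=2N+d(d+1)-2 .$$

**Theorem 5.** Let Assumption 1 hold and $q=r_{\mathbb F}$. For each admissible $K$, there is $\hat K$ of the form (3) such that $p(\hat K)=p(K)$, $\operatorname{rank}\hat K\le r_{\mathbb F}$, and, for all $j$,
$$s_j(\hat K)\le\begin{cases}s_j(K),&\mathbb F=\mathbb C,\\ s_{\lceil j/2\rceil}(K),&\mathbb F=\mathbb R.\end{cases}\tag{13}$$

*Proof.* Fix an integer $\tau\ge1$, and let $p^\tau$ be obtained from (1) by keeping the terms with $t\le\tau$. Let $\mathcal K:=\sum_{t=0}^\tau K^t\mathcal D$. Using orthonormal bases, identify $\mathcal D$ with $\mathbb F^d$ and $\mathcal K$ with $\mathbb F^n$. Let $K_0$ be the matrix of $\Pi_{\mathcal K}K|_{\mathcal K}$, and let $J_0$ be the matrix of the inclusion $\mathcal D\subseteq\mathcal K$. Then $J_0^*J_0=I$, $s_j(K_0)\le s_j(K)$, and $p_i^\tau(K)=\mu_i(K_0,J_0)$, where
$$\mu_i(K',J'):=\operatorname{Re}\sum_{t\le\tau}\sum_{k,l}c^{(i)}_{tkl}\operatorname{tr}(g_lv_k^*J'^*K'^tJ'),\qquad i\in[N].$$

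Append to this list the functions $\operatorname{Re}\operatorname{tr}(EJ'^*J')$, where $E$ runs over a basis of the real space of self-adjoint matrices in $\mathbb F^{d\times d}$. The list now has length $M=N+d^2$ if $\mathbb F=\mathbb C$, and $M=N+d(d+1)/2$ if $\mathbb F=\mathbb R$. Its span contains $\operatorname{tr}(J'^*J')$. Let $(K_1,J_1)$ be the complex pair given by Theorem 4.

If $\mathbb F=\mathbb C$, then $J_1^*J_1=I$. We take $\mathcal H'=\mathbb C^n$, $S=K_1$ and $\iota=J_1$.

If $\mathbb F=\mathbb R$, then the entrywise real part of $J_1^*J_1$ is $I$. We let $\mathcal H'$ be $\mathbb C^n$ regarded as a real space with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. Then $\iota:=J_1|_{\mathbb R^d}$ is an isometry. We let $S$ be $K_1$ regarded as a real-linear map, so each singular value of $K_1$ occurs twice in $S$.

In both cases $\operatorname{rank}S\le r_{\mathbb F}$. The subspace $\mathcal M:=\iota\mathcal D+S\mathcal H'$ is $S$-invariant and has dimension at most $d+r_{\mathbb F}$. Lemma 1 gives $\hat K_\tau$ of the form (3) that satisfies (13), the rank bound, and $p^\tau(\hat K_\tau)=p^\tau(K)$.

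The operators $\hat K_\tau$ lie in one finite-dimensional space and have norm at most $\|K\|$. A subsequence therefore converges to some $\hat K$, which satisfies (13) and the rank bound. By admissibility, $p^\tau\to p$ uniformly on the ball of radius $\|K\|$. Hence $p(\hat K)=p(K)$. ∎

We can now state the main result.

**Theorem 6 (Multi-Step Representer Theorem).** Let Assumptions 1 and 2 hold, and consider any of the following situations:

1. $\mathbb F=\mathbb C$, the horizon is arbitrary, and $q=r=N+d^2-1$.
2. $\mathbb F=\mathbb R$, the horizon is arbitrary, $\overline{\mathcal R}$ is a nondecreasing function of $\|K\|$, and $q=r=2N+d(d+1)-2$.
3. The field is arbitrary, $T<\infty$, $q=(T-1)m$, and $r=Tm$.

Then the following statements hold.

**(a)** Problems (2) and (4) have the same infimum. If $A$ solves (4), then $K_A$ solves (2). If (2) has a solution, then it has one of the form (3) with rank at most $r$.

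**(b)** Suppose that the infimum is finite, that $\ell$ is lower semicontinuous, and that $A\mapsto\overline{\mathcal R}(K_A)$ is lower semicontinuous and coercive. Then (2) has a solution.

**(c)** In situations 1 and 3, suppose that $\mathcal R(K)=\sum_j\psi(s_j(K))$, where $\psi:[0,\infty)\to[0,\infty)$ is strictly increasing and $\psi(0)=0$. Then *every* solution of (2) has rank at most $r$.

*Proof.* (a) Let $K$ be feasible with finite objective. Theorem 5, or Theorem 2 in situation 3, gives $\hat K$ of the form (3) with rank at most $r$ and $p(\hat K)=p(K)$. In situations 1 and 3, Assumption 2 gives $\overline{\mathcal R}(\hat K)\le\overline{\mathcal R}(K)$. In situation 2, the same inequality follows from $\|\hat K\|\le\|K\|$. Thus $\hat K$ is feasible and its objective is no larger, which proves all three claims.

(b) By (a), the objective of (4) takes a finite value $\gamma$. Since $\ell\ge0$, it suffices to minimize over the nonempty compact set $\{A:\overline{\mathcal R}(K_A)\le\gamma\}$. On this set, $\|K_A\|$ attains its maximum at an admissible operator, so the series (1) converge uniformly. The objective is therefore lower semicontinuous there, and it attains its minimum.

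(c) Let $K$ be a solution, and let $\hat K$ be as in (a). Optimality forces $\mathcal R(\hat K)=\mathcal R(K)<\infty$. Since $s_j(\hat K)\le s_j(K)$ and $\psi$ is strictly increasing, all the singular values agree. In particular, $s_{r+1}(K)=0$. ∎

**Remark 2.** The theorem uses no convexity, and program (4) is in general nonconvex. Uniqueness cannot be expected, since conjugation by a unitary operator that fixes $\mathcal D$ pointwise preserves both the predictions and the singular values. Accordingly, the choice of $\mathcal A$ does not affect the optimal value, but it can affect predictions at new states.

### A. Learning with Frobenius or Nuclear Norm Regularization

Let $y_i\in\mathbb R$ be a measurement of $g_{l_i}$ taken $t_i$ steps after the state $x_{k_i}$. For $0<\gamma<\infty$, consider
$$\min_{K\in\mathcal L(\mathcal H)}\ \sum_{i=1}^N\big(y_i-\operatorname{Re}(K^{t_i}g_{l_i})(x_{k_i})\big)^2+\lambda\sum_js_j(K)^\gamma .\tag{14}$$
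The choices $\gamma=2$ and $\gamma=1$ give the squared Frobenius norm and the nuclear norm. For $\mathbb F=\mathbb C$, all parts of Theorem 6 apply. Hence (14) has a solution of the form (3), and every solution has rank at most $N+d^2-1$, however large the lags $t_i$ are.

### B. Learning a Generator from Irregular Samples

For a continuous-time system sampled at times $\tau_i>0$, one can fit a bounded generator by replacing $K^{t_i}$ in (14) with $e^{\tau_iK}$. The horizon is now infinite, so Theorem 2 gives no reduction. Every bounded operator is admissible, and for $\mathbb F=\mathbb C$ the conclusions of Section V-A hold unchanged. The exact reformulation involves only exponentials of matrices of size $N+d^2+d-1$.

### C. Learning with Rank and Stability Constraints

Let $\mathcal C=\{K:\|K\|\le1-\epsilon,\ \operatorname{rank}K\le r_0\}$, where $0<\epsilon<1$ and $r_0\le\infty$. The function $\delta_{\mathcal C}$ satisfies Assumption 2 and is lower semicontinuous and coercive. Its elements are admissible for any bounded coefficients in (1). Thus, for $\mathbb F=\mathbb C$, Theorem 6 also covers measurements of accumulated costs $\sum_{t\ge0}(K^tg)(x)$. For $\mathbb F=\mathbb R$, it does so when $r_0=\infty$ and $\mathcal R$ is a nondecreasing function of the operator norm.

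### D. Learning with Real-Valued Observables

Let $\mathbb F=\mathbb R$ and $\mathcal R(K)=\sum_j\psi(s_j(K))$, with $\psi$ nondecreasing and $\psi(0)=0$. Let $\mathcal C$ be $\mathcal L(\mathcal H)$ or a norm ball centered at zero. By (13), every feasible operator can be replaced by a feasible one of the form (3), with $q=r_{\mathbb R}$, that has exactly the same predictions and at most twice the penalty. Hence the infimum of (4) is at most twice that of (2).

Alternatively, one can keep the real data and learn on the complexification of $\mathcal H$. Complexifying a real operator preserves its predictions and increases no singular value. Situation 1 of Theorem 6 then gives an exact finite program for the complexified problem, and its infimum is no larger than the objective of any real operator.

## VI. Optimality of the Bounds and Examples

Neither horizon-free rank bound can be lowered, even for the quadratic loss.

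**Theorem 7.** Let Assumption 1 hold with $\mathcal V=\mathcal G$ of any dimension $d\ge1$, and let $N\ge1$. There are $N$ predictions with finite horizon and a vector $y\in\mathbb R^N$ such that
$$\min_{\|K\|\le1}\|p(K)-y\|^2$$
has a solution, and every solution has rank at least $r_{\mathbb F}$.

*Proof.* See the Appendix. ∎

In the following examples, $\mathcal X=\mathbb Z$, $\mathcal H=\ell^2(\mathbb Z)$, and $e_x$ is the indicator function of $\{x\}$. It represents evaluation at $x$.

**Example 1.** Let $f(x)=1-x$. Observing $g=e_0$ one and two steps after the state $0$ gives the values $0$ and $1$. Take $\mathbb F=\mathbb R$ and the loss
$$\langle e_0,Ke_0\rangle^2+(1-\langle e_0,K^2e_0\rangle)^2 .$$
Operators of the one-step form $a\,e_0\otimes e_0$ have loss $a^2+(1-a^2)^2\ge3/4$. In contrast, $e_0\otimes e_1+e_1\otimes e_0$ has zero loss and squared Frobenius norm $2$. For $\lambda<3/8$, the auxiliary space $\mathcal A$ is therefore necessary.

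Now let $U$ be the true Koopman operator, which is unitary. Take $\mathcal R=0$ and $\mathcal C=\{aU:0\le a\le1\}$. This set is compact and convex, and (5) holds because $\langle e_0,Ue_0\rangle=0$. The unique solution is $U$, which has infinite rank. Hence Assumption 2 cannot be replaced by (5). △

**Example 2.** Quadratic growth in $d$ already occurs for single-lag measurements of one observable. The lags below form a difference basis, a classical object studied in [19]. Let $f(x)=x+1$, $g=e_0$, and
$$\mathcal T=\{1,\dots,k-1\}\cup\{k,2k,\dots,k^2\}.$$
For each $t\in\mathcal T$, observe $g$ after $t$ steps from the state $-t$. All measurements equal $1$, and we have $N=2k-1$ and $d=2k$. Minimize the quadratic loss subject to $\|K\|\le1$.

The true operator has zero loss. Hence every solution satisfies $\operatorname{Re}\langle e_{-t},K^te_0\rangle=1$, which forces $K^te_0=e_{-t}$ for $t\in\mathcal T$. Put $h_t:=K^te_0$. Since $\|h_{k^2}\|=1$, all of $h_0,\dots,h_{k^2}$ have norm one. Therefore $K^*Kh_t=h_t$ for $t<k^2$, and $\langle h_a,h_b\rangle$ depends only on $b-a$ for $0\le a,b\le k^2$.

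Every element of $[k^2]$ equals $jk-a$ with $j\in[k]$ and $0\le a<k$, and $\langle h_a,h_{jk}\rangle=\langle e_{-a},e_{-jk}\rangle=0$. So $h_1,\dots,h_{k^2}$ are orthonormal vectors in the range of $K$. Thus $\operatorname{rank}K\ge k^2=d^2/4$. △

**Example 3.** In [4], constraints $K\mathcal G\subseteq\mathcal W$ are also considered. They admit no horizon-free bound. Take $\mathcal G=\operatorname{span}\{e_0,e_T\}$ with $T\ge2$, and $\mathcal W=\operatorname{span}\{e_1\}$. Require
$$\|K\|\le1,\qquad \langle e_1,Ke_T\rangle=0,\qquad \operatorname{Re}\langle e_T,K^Te_0\rangle=1 .$$
Here $d=3$ and $N\le3$. The truncated shift $e_0\mapsto e_1\mapsto\dots\mapsto e_T\mapsto0$ meets these conditions. Any $K$ that meets them satisfies $K^Te_0=e_T$ and $Ke_T=0$. Then $Ke_0,\dots,K^Te_0$ are linearly independent, and $\operatorname{rank}K\ge T$. △

## VII. Conclusion

We extended the representer theorem for Koopman operators from one-step losses to losses involving arbitrary powers and power series of the operator. For complex-valued observables and any regularization that is monotone in the singular values, rank $N+d^2-1$ suffices at every horizon, and this bound is optimal. For real operators, the reduction is exact for finite horizons with a size depending on $T$, and exact and horizon-free for the operator norm. For additive spectral penalties on real operators, the horizon-free reduction loses at most a factor of two. Whether this factor can be removed remains open.

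## Appendix: Proof of Theorem 7

We use the dilation theorem of Sz.-Nagy [13]: for a contraction $K$ on a complex Hilbert space $\mathcal H$, there is a unitary $U$ on a larger Hilbert space such that $K^t=\Pi_{\mathcal H}U^t|_{\mathcal H}$ for all $t\ge0$.

Let $J:\mathbb F^d\to\mathcal H$ be an isometry onto $\mathcal D$. By the spectral theorem for $U$, after complexification if $\mathbb F=\mathbb R$, each contraction $K$ has a positive semidefinite matrix measure $\nu$ on the unit circle such that
$$J^*K^tJ=\int z^t\,d\nu(z),\qquad t\ge0 .\tag{15}$$
Its total mass is $I$.

*Construction.* Let $d_0$ be the real dimension of the space of self-adjoint matrices in $\mathbb F^{d\times d}$, and put $n:=N+d_0-1$. Choose nonzero $u_1,\dots,u_n\in\mathbb F^d$ such that the matrices $u_ju_j^*$, $j\le d_0$, form a basis of that space. After multiplying all the vectors by $(\sum_ju_ju_j^*)^{-1/2}$, we also have $\sum_{j=1}^nu_ju_j^*=I$.

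Choose distinct points $\omega_1,\dots,\omega_n$ on the open upper half of the unit circle. Put $\Omega_j=\{\omega_j\}$ if $\mathbb F=\mathbb C$, and $\Omega_j=\{\omega_j,\bar\omega_j\}$ if $\mathbb F=\mathbb R$. Their union $\Omega$ has $r_{\mathbb F}$ elements. Let $\chi(z):=\prod_{\omega\in\Omega}(z-\omega)$. Let $\chi_j$ be the polynomial of degree less than $|\Omega|$ that equals $1$ on $\Omega_j$ and $0$ on the rest of $\Omega$. These polynomials have coefficients in $\mathbb F$.

With $P_j$ the orthogonal projection onto $u_j^\perp$, define for $|z|=1$
$$W(z):=|\chi(z)|^2I+\sum_{j=1}^n|\chi_j(z)|^2P_j=\sum_{t\in\mathbb Z}W_tz^t .$$
The last sum is finite, and $W_{-t}=W_t^*\in\mathbb F^{d\times d}$. The matrix $W(z)$ is positive definite outside $\Omega$ and equals $P_j$ on $\Omega_j$. Set
$$p_1(K):=\operatorname{tr}W_0+2\operatorname{Re}\sum_{t\ge1}\operatorname{tr}(W_tJ^*K^tJ),\qquad y_1:=0,$$
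$$p_i(K):=\operatorname{Re}\operatorname{tr}\big(J^*\chi_{d_0+i-1}(K)J\big),\qquad y_i:=\|u_{d_0+i-1}\|^2,\qquad 2\le i\le N .$$
Since $\mathcal V=\mathcal G=\mathcal D$, these functions have the form (1). Whenever (15) holds, $p_1(K)=\int\operatorname{tr}(W\,d\nu)$.

*Zero loss is attained.* Consider $S=\operatorname{diag}(\omega_j)$ on $\mathbb C^n$, regarded as a real space if $\mathbb F=\mathbb R$, and the isometry $\iota(J\xi)=(u_j^*\xi)_{j\in[n]}$. Lemma 1, with $q$ large enough, gives a contraction on $\mathcal H$. It satisfies (15) for the measure with mass $u_ju_j^*/|\Omega_j|$ at each point of $\Omega_j$. Hence its predictions equal $y$.

*Rank of a solution.* Let $K$ be any contraction with $p(K)=y$, and let $\nu$ satisfy (15). From $\int\operatorname{tr}(W\,d\nu)=0$, the measure $\nu$ is supported on $\Omega$, and $\nu(\{\omega\})=a_\omega u_ju_j^*$ with $a_\omega\ge0$ for $\omega\in\Omega_j$.

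Put $b_j:=\sum_{\omega\in\Omega_j}a_\omega$. The remaining predictions give $b_j=1$ for $j>d_0$. The total mass then gives $\sum_{j\le d_0}(b_j-1)u_ju_j^*=0$, so $b_j=1$ for all $j$. If $\mathbb F=\mathbb R$, the matrix
$$J^*K\chi_j(K)J=(a_{\omega_j}\omega_j+a_{\bar\omega_j}\bar\omega_j)u_ju_j^*$$
is real, which forces $a_{\omega_j}=a_{\bar\omega_j}=1/2$. Thus $a_\omega>0$ for all $\omega\in\Omega$, over either field.

Let $l_\omega$ be the Lagrange polynomials of $\Omega$, and write $u_\omega:=u_j$ for $\omega\in\Omega_j$. By (15), the matrix
$$\big[u_\omega^*J^*l_\omega(K)\,K\,l_{\omega'}(K)Ju_{\omega'}\big]_{\omega,\omega'\in\Omega}$$
is diagonal, with nonzero entries $\omega a_\omega\|u_\omega\|^4$. It factors through $K$, or through its complexification, which has the same rank. Therefore $\operatorname{rank}K\ge|\Omega|=r_{\mathbb F}$. ∎
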